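# Cycle Packing and the Limits of Negative Tree Reweighted Belief Propagation

Claude

*Autonomous unpublished manuscript*

## Abstract

Negative tree reweighted belief propagation bounds the log partition function of a pairwise Markov random field from below. We determine how much its optimized bound can be improved by richer variational families, on every graph and in the worst case over potentials. For variables with at most $m$ states, the largest possible gain from tree-structured mean field, including $b$-acyclic trees, is exactly $\log m$ times the maximum number of vertex-disjoint cycles. For junction trees of any width, and for sum-product networks of at least a fixed polynomial size, a generalized packing number gives the largest gain up to absolute constants. On a random regular graph of fixed degree at least three with $n$ nodes, the largest gain from width $k\le n$ is of order $n\log m/\log(2n/k)$ with high probability. On these graphs, for fixed $m$, no junction tree of sublinear width improves the bound by a linear amount, whatever the potentials.

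## 1 INTRODUCTION

Lower bounds on the log partition function are usually obtained by fitting a tractable distribution to a graphical model. Naïve mean field fits a product distribution, structured mean field fits a tree or junction tree (Saul and Jordan, 1995), and more recent methods fit a sum-product network (Shih and Ermon, 2020). Each step costs more computation, and it is natural to ask how much accuracy it can buy.

Liu and Ihler (2010) obtained lower bounds in a different way, by applying a reversed Jensen's inequality to one tree of positive weight and many trees of negative weight. Their method, negative tree reweighted belief propagation (negative TRBP), contains structured mean field on the *$v$-acyclic* subgraphs of Bouchard-Côté and Jordan (2009). These are the forests that remain acyclic when any one edge of the model is added. Liu and Ihler left open how far their bound can be tightened, and in particular how it relates to mean field on the remaining, *$b$-acyclic* forests.

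We give a worst-case answer for every graph $G$. The table shows the supremum of each difference over all pairwise models on $G$ with at most $m$ states per variable. Every bound is taken at its global optimum.

| Difference | Supremum, in units of $\log m$ |
|---|---|
| negative TRBP − naïve mean field | exactly the matching number |
| tree-structured mean field − negative TRBP | exactly the cycle packing number $\nu$ |
| width-$k$ mean field − negative TRBP | $\Theta(\Gamma_k)$ |
| log partition function − negative TRBP | $\Theta(\mathrm{fvs})$, and $(1-o(1))\,\mathrm{fvs}$ as $m\to\infty$ |

Here $\mathrm{fvs}$ is the feedback vertex number, and the constants in $\Theta$ are absolute. The parameter $\Gamma_k$ is the largest total feedback vertex number of disjoint subgraphs that each have feedback vertex number at most $k$. With $k=\lceil\log_m s\rceil$, it also gives the largest gain from sum-product networks with $s\ge(4nm)^2$ gates, where $n$ is the number of variables.

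As $k$ increases, $\Gamma_k$ moves from packing cycles to covering them. The logarithmic gap between these two quantities (Erdős and Pósa, 1965) therefore limits the whole hierarchy. On random regular graphs, a worst-case gain of $\epsilon n\log m$ requires width $ne^{-O(1/\epsilon)}$, although the error of negative TRBP is linear in $n$ even for weakly coupled Ising models.

Section 2 fixes notation, and Section 3 brackets the negative TRBP bound between two simpler quantities. Section 4 proves the exact results for trees, Section 5 determines the total error, and Section 6 treats higher width. We discuss related work in Section 7, give examples in Section 8, and conclude in Section 9.

## 2 BACKGROUND

Let $G=(V,E)$ be a simple graph with $n$ nodes, and let $m\ge2$. A *model* gives each node a variable $x_i$ with at most $m$ states, together with finite real potentials:

$$\theta(x)=\sum_{i\in V}\theta_i(x_i)+\sum_{ij\in E}\theta_{ij}(x_i,x_j),\qquad \Phi(\theta)=\log\sum_x e^{\theta(x)}.$$

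We write $\sup_\theta$ for the supremum over all such models, and $p_\theta=e^{\theta-\Phi(\theta)}$. Every distribution $q$ gives the lower bound

$$\mathcal L(q)=\mathbb E_q\theta+H(q)=\Phi(\theta)-\mathrm{KL}(q\,\|\,p_\theta)\le\Phi(\theta).\tag{1}$$

Let $M_k(\theta)$ be the supremum of $\mathcal L(q)$ over distributions that are Markov with respect to some graph on $V$ of treewidth at most $k$. Thus $M_0$ is naïve mean field and $M_1$ is the best tree-structured mean field. The approximating graph need not be a subgraph of $G$. All our constructions use subgraphs, so the results hold under either convention.

### 2.1 NEGATIVE TREE REWEIGHTED BP

Let $T_0,\dots,T_R$ be forests in $G$, and let $f^r$ be a parameter vector whose edge potentials vanish outside $T_r$. Suppose that $\sum_r w_rf^r=\theta$, that $\sum_r w_r=1$, and that $w_r<0$ for $r\ge1$. Liu and Ihler (2010) show that

$$\sum_r w_r\Phi(f^r)\le\Phi(\theta).\tag{2}$$

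We denote by $N(\theta)$ the supremum of the left side over the forests, weights and parameters. Non-spanning trees are allowed, as in their comparison with mean field.

### 2.2 GRAPH PARAMETERS

Let $\mathrm{mat}(G)$ be the size of a largest matching, and $\nu(G)$ the largest number of vertex-disjoint cycles. A *feedback vertex set* is a set whose deletion leaves a forest, and $\mathrm{fvs}(G)$ is its smallest size. For $B\subseteq V$, we write $\mathrm{fvs}(B)$ for this number in the induced subgraph $G[B]$.

The *cycle rank* $\rho$ of a graph is its number of edges, minus its number of vertices, plus its number of components. It is at least the feedback vertex number. Deleting a vertex of degree $d\ge1$ lowers it by at most $d-1$.

## 3 BRACKETING THE NEGATIVE BOUND

Our first lemma is the mean field limit of Liu and Ihler (2010, Theorem 7.1). We prove it in the form we need.

**Lemma 3.1.** *Suppose that $V$ is partitioned into blocks that are independent under $q$, and that each block induces a forest in $G$. Then $\mathcal L(q)\le N(\theta)$.*

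*Proof.* Let $F$ be the forest of all edges inside blocks. Replace $q$ by the Markov distribution on $F$ with the same marginals on nodes and on edges of $F$. This preserves $\mathbb E_q\theta$ and does not decrease the entropy. By continuity we may assume $q>0$. Then $\eta=\log q$ is a parameter vector on $F$ with $\Phi(\eta)=0$.

Adding any one edge of $G$ to $F$ leaves a forest. Hence $\theta-\eta=\sum_{r=1}^R\delta^r$, where each $\delta^r$ is supported on a forest containing $F$. For $\beta>0$, take $f^0=\eta$ and $w_0=1+R\beta$, and for $r\ge1$ take $f^r=\eta-\delta^r/\beta$ and $w_r=-\beta$. The left side of (2) is

$$-\beta\sum_r\log\mathbb E_q e^{-\delta^r/\beta},$$

which tends to $\mathbb E_q(\theta-\eta)=\mathcal L(q)$ as $\beta\to\infty$. □

Other distributions can be brought to this form by conditioning, at a cost that does not depend on the potentials.

**Lemma 3.2.** *Let $X\sim q$, and let $Y$ be a finite random variable on the same probability space. Suppose that for each value $y$ there is a partition of $V$ into blocks that are independent given $Y=y$ and satisfy $\sum_B\mathrm{fvs}(B)\le a$. Then*

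$$\mathcal L(q)\le N(\theta)+H(Y)+a\log m.$$

*Proof.* Let $W$ consist of $Y$ and the values of $X$ on a smallest feedback vertex set of each block. Then $H(W)\le H(Y)+a\log m$. Given $W$, the blocks remain independent, and the clamped variables can be split off as singleton blocks. Lemma 3.1 therefore applies to each conditional distribution, and

$$\mathcal L(q)=\mathbb E_W\,\mathcal L\big(q(\cdot\mid W)\big)+I(X;W)\le N(\theta)+H(W).\tag{3}$$

□

In the other direction, negative TRBP can do no better than to treat every edge outside its positive tree as if its endpoints were independent. For a forest $T\subseteq G$ and a distribution $q$, let $\tau^{T,q}$ consist of the node marginals $q_i$, the pair marginals $q_{ij}$ for $ij\in T$, and the products $q_i\otimes q_j$ for $ij\in E\setminus T$. Define

$$D(\theta)=\max_{T,q}\ \big\{\langle\tau^{T,q},\theta\rangle+H(q)\big\}.\tag{4}$$

Adding edges with zero potential does not change $D$.

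**Lemma 3.3.** *Every model satisfies $N(\theta)\le M_1(\theta)$ and $N(\theta)\le D(\theta)$.*

*Proof.* Fix a decomposition as in (2), and put $T=T_0$ and $q=p_{f^0}$. By (1), $\Phi(f^r)\ge\mathbb E_qf^r+H(q)$, with equality for $r=0$. Multiplying by $w_r$ and summing gives

$$\sum_r w_r\Phi(f^r)\le\mathcal L(p_{f^0}),\tag{5}$$

which proves the first claim.

Now let $q^r$ be the Markov distribution on $T\cap T_r$ whose node and edge marginals are those of $q$. Then $H(q^r)\ge H(q)$. Since $T_r$ is acyclic, each edge of $T_r\setminus T$ joins different components of $T\cap T_r$, so its endpoints are independent under $q^r$. Applying (1) to $q^r$ gives

$$\Phi(f^r)\ge\langle\tau^{T,q},f^r\rangle+H(q),$$

again with equality for $r=0$. The same weighted sum proves the second claim. □

We will apply this to nearly hard constraints. Give each edge a set $A_{ij}$ of allowed pairs, and suppose that some configuration satisfies all the constraints. Let $\theta^\lambda$ assign potential $-\lambda$ to forbidden pairs and zero to everything else. Call $(T,q)$ *admissible* if

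$$\operatorname{supp}q_{ij}\subseteq A_{ij}\ \ (ij\in T),\qquad \operatorname{supp}q_i\times\operatorname{supp}q_j\subseteq A_{ij}\ \ (ij\in E\setminus T).$$

The objective in (4) is then $H(q)$ minus $\lambda$ times a continuous nonnegative penalty, which vanishes exactly on admissible pairs. By compactness,

$$\lim_{\lambda\to\infty}D(\theta^\lambda)=\max\{H(q):(T,q)\text{ admissible}\}.\tag{6}$$

## 4 TREE-STRUCTURED MEAN FIELD

We can now measure exactly how much $b$-acyclic trees can add to negative TRBP, and how much negative TRBP can add to naïve mean field.

**Theorem 4.1.** *For every graph $G$ and every $m\ge2$,*

$$\sup_\theta\,(M_1-N)=\nu(G)\log m,\qquad \sup_\theta\,(N-M_0)=\mathrm{mat}(G)\log m.$$

*Proof.* Let $q$ be Markov on a forest. Extend the forest to a tree $T$ on $V$, and choose a root. As long as possible, select a deepest vertex whose remaining subtree contains the vertices of a cycle of $G$, and delete that subtree. Let $S$ be the set of selected vertices. The deleted subtrees are disjoint, so $|S|\le\nu(G)$.

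Each component of $T-S$ is either the final remainder or a child's subtree at the time its parent was selected. In both cases it induces a forest in $G$. These components are independent given $X_S$, so Lemma 3.2 gives $\mathcal L(q)\le N+\nu(G)\log m$.

For the reverse inequality, give each variable $m$ states, and choose $\nu=\nu(G)$ disjoint cycles. Impose $x_i=x_j$ on their edges and no constraint elsewhere. Let $n'$ be the number of vertices outside the cycles. The uniform distribution on solutions is Markov on a union of paths in $G$, so

$$M_1(\theta^\lambda)\ge(\nu+n')\log m.$$

If $(T,q)$ is admissible, each chosen cycle has an edge outside $T$. The endpoints of every such edge are constant under $q$, and the equality constraints on the remaining edges make the whole cycle constant. Hence $H(q)\le n'\log m$. Lemma 3.3 and (6) complete the first identity.

For the second, run the same deletion procedure with edges of $G$ in place of cycles. Then $|S|\le\mathrm{mat}(G)$, and given $X_S$ the endpoints of every edge of $G$ are independent. Replacing each conditional distribution by the product of its marginals does not decrease $\mathcal L$. The identity in (3) now gives

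$$N\le M_1\le M_0+\mathrm{mat}(G)\log m.$$

Conversely, impose equality on a maximum matching, and let $n'$ be the number of unmatched vertices. Lemma 3.1 gives $N(\theta^\lambda)\ge(\mathrm{mat}(G)+n')\log m$. The argument for (6), with $T$ empty, gives $M_0(\theta^\lambda)\to n'\log m$. □

## 5 THE TOTAL ERROR

While the gain from trees is governed by packing cycles, the distance to the true value is governed by covering them.

**Theorem 5.1.** *For every graph $G$ and every $m\ge2$,*

$$\tfrac1{500}\,\mathrm{fvs}(G)\log m\ \le\ \sup_\theta(\Phi-D)\ \le\ \sup_\theta(\Phi-N)\ \le\ \mathrm{fvs}(G)\log m.$$

*For fixed $G$ and $m\to\infty$, both suprema equal $\mathrm{fvs}(G)\log m-O(\log\log m)$.*

To handle small alphabets, we find a subgraph of bounded degree with many cycles and place a weak Ising model on it. The first step adapts an idea from Simonovits's (1967) proof of the Erdős–Pósa theorem.

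**Lemma 5.2.** *Every graph $G$ has a subgraph $K$ of maximum degree at most four with $\rho(K)\ge\mathrm{fvs}(G)/3$.*

*Proof.* Start with an empty subgraph $K$ and an empty set $U$. We maintain that $U$ meets every cycle of $K$, and that vertices of $K$ outside $U$ have degree two in $K$. While $G-U$ has a cycle $C$, do the following.

- If $C$ shares at most one vertex with $K$, add $C$ to $K$. Put the shared vertex in $U$, or any vertex of $C$ if there is none.
- Otherwise, since $C\not\subseteq K$, it contains a path with distinct ends in $K$ and with no edge or inner vertex in $K$. Add this path to $K$ and put both ends in $U$.

Both steps preserve the invariants. A vertex receives no new edges after entering $U$, so all degrees are at most four.

Each step either raises $\rho(K)$ by one or merges two components. Let $a$ be the number of steps that create a component. Each of these raises the rank and adds one vertex to $U$, and there are at most $a$ merges. At termination $U$ is a feedback vertex set of $G$, and

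$$|U|\le a+2(\rho(K)-a)+2a\le3\rho(K).$$

□

**Lemma 5.3.** *Let $K$ be a spanning subgraph of $G$ with $c$ components and maximum degree at most $d$, where $d\ge3$. Let $0<J\le1/(2d)$ and $\kappa=\log\cosh J$. For $x_i\in\{-1,1\}^b$, put $\theta(x)=J\sum_{ij\in E(K)}\langle x_i,x_j\rangle$. Then*

$$M_0=bn\log2,\qquad D\le b\big(n\log2+(n-c)\kappa\big),\qquad \Phi\ge b\big(n\log2+|E(K)|\kappa\big).$$

*Proof.* For $b=1$, the partition function is $2^n(\cosh J)^{|E(K)|}\sum_A(\tanh J)^{|A|}$, where $A$ ranges over edge sets of $K$ with all degrees even. The sum is at least one. The $b$ coordinates are independent, so the bound on $\Phi$ follows.

Fix $(T,q)$ in (4), where we may assume $T\subseteq K$. Let $p_T$ be the same Ising model restricted to $T$, and let $u=\mathbb E_qx\in\mathbb R^{nb}$. The objective equals

$$b\big(n\log2+|E(T)|\kappa\big)-\mathrm{KL}(q\,\|\,p_T)+J\sum_{ij\in E(K)\setminus T}\langle u_i,u_j\rangle.\tag{7}$$

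The last term is at most $Jd\|u\|^2/2\le\|u\|^2/4$.

Root each component of $T$. Let $P$ be the linear map that replaces each spin by the corresponding spin of its parent, and by zero at roots, so that $\|P\|\le\sqrt d$. Put $t=\tanh J$ and $\xi=(I-tP)x$. Reveal the spins under $p_T$ with parents first. Each coordinate of $\xi$ then has conditional mean zero and conditional range of length two. Hoeffding's lemma gives $\log\mathbb E_{p_T}e^{\langle h,\xi\rangle}\le\|h\|^2/2$ for every $h$. Taking $h=(I-tP)u=\mathbb E_q\xi$ in the Gibbs variational inequality yields

$$\mathrm{KL}(q\,\|\,p_T)\ge\tfrac12\|(I-tP)u\|^2\ge\tfrac12\Big(1-\frac1{2\sqrt d}\Big)^2\|u\|^2\ge\tfrac14\|u\|^2.$$

Thus (7) is at most its first term, and $|E(T)|\le n-c$. The case of empty $T$ gives $M_0\le bn\log2$, which the uniform distribution attains. □

*Proof of Theorem 5.1.* The last inequality is Lemma 3.2 with $q=p_\theta$ and a single block. The middle one follows from Lemma 3.3.

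For the first, take $K$ from Lemma 5.2 and add isolated vertices to make it spanning. Apply Lemma 5.3 with $d=4$, $J=1/8$ and $b=\lfloor\log_2m\rfloor\ge\log m/\log3$. This gives

$$\Phi-D\ge b\,\rho(K)\,\kappa\ge\frac{\log\cosh(1/8)}{3\log3}\,\mathrm{fvs}(G)\log m,$$

and the constant exceeds $1/500$.

For large $m$, give each variable $m$ states, and allow each pair on each edge independently with probability $1/2$. The number of solutions is at most $m^n$ and has mean $m^n2^{-|E|}$. It is therefore at least half its mean with probability at least $2^{-|E|-1}$. Put $\ell=\lceil3\log_2m\rceil$. The probability that some $A_{ij}$ contains an $\ell\times\ell$ rectangle is at most $|E|m^{2\ell}2^{-\ell^2}\le|E|m^{-\ell}$. So for large $m$ there is an instance with no such rectangle and with

$$\Phi(\theta^\lambda)\ge n\log m-(|E|+1)\log2.$$

Let $(T,q)$ be admissible for this instance, and consider the vertices whose marginals have support of size at least $\ell$. Every edge between two of them lies in $T$. They therefore induce a forest, and number at most $n-\mathrm{fvs}(G)$. Hence $H(q)\le(n-\mathrm{fvs}(G))\log m+n\log\ell$, and (6) finishes the proof. □

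## 6 HIGHER WIDTH

The following parameter interpolates between Theorems 4.1 and 5.1.

**Definition 6.1.** *For an integer $k\ge1$, let*

$$\Gamma_k(G)=\max\sum_j\min\{\mathrm{fvs}(B_j),\,k\},$$

*where the maximum is over families of disjoint sets $B_j\subseteq V$.*

Deleting a vertex lowers the feedback vertex number by at most one, so we may require $\mathrm{fvs}(B_j)\le k$. It also follows from the definition that $\Gamma_1=\nu(G)$, that $\min\{k,\mathrm{fvs}(G)\}\le\Gamma_k\le\mathrm{fvs}(G)$, and that $\Gamma_k/k$ is nonincreasing.

### 6.1 JUNCTION TREES

**Theorem 6.2.** *For every graph $G$, every $m\ge2$ and every $k\ge1$,*

$$\tfrac1{1000}\,\Gamma_k\log m\ \le\ \sup_\theta\,(M_k-N)\ \le\ 3\,\Gamma_k\log m.$$

*Proof.* Let $q$ be Markov on a graph with a rooted tree decomposition whose bags have size at most $k+1$. Assign each variable to the highest bag containing it. As long as possible, select a deepest bag such that the variables assigned to its remaining subtree have $\mathrm{fvs}\ge k$, and delete that subtree. The deleted sets of variables are disjoint, so at most $\Gamma_k/k$ bags are selected. Their union $S$ has size at most $2\Gamma_k$.

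Remove the selected bags from the original decomposition tree. A variable outside $S$ occurs in only one of the resulting components, so these components partition $V\setminus S$ into blocks that are independent given $X_S$. Each component is the final remainder or a child's subtree at the time its parent was selected. Each block thus has $\mathrm{fvs}<k$, and so $\sum_B\mathrm{fvs}(B)\le\Gamma_k$. Lemma 3.2 gives the upper bound.

The lower bound for $k=1$ follows from Theorem 4.1. For $k\ge2$, choose disjoint sets with $\mathrm{fvs}(B_j)\le k-1$ and

$$\sum_j\mathrm{fvs}(B_j)=\Gamma_{k-1}\ge\Gamma_k/2.$$

Let $G'$ retain only the edges inside these sets. Each of its components becomes a forest after deleting at most $k-1$ vertices, so $G'$ has treewidth at most $k$. Every model supported on $G'$ therefore has $M_k-N=\Phi-N\ge\Phi-D$. Since $D$ is the same on $G$ and $G'$, Theorem 5.1 applied to $G'$ gives the claim. □

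The derivation of (5) did not use the structure of the negative terms. The upper bound therefore also applies to every reversed Jensen bound whose positive term has treewidth at most $k$, however complicated its negative terms are.

### 6.2 SUM-PRODUCT NETWORKS

A sum-product network is a rooted directed acyclic graph of gates. Each gate computes a distribution on a nonempty set of variables, its *scope*. A leaf is a distribution on one variable. A product gate multiplies two children with disjoint scopes. A sum gate takes a convex combination of children with a common scope. Let $C_s(\theta)$ be the supremum of $\mathcal L(q)$ over networks with scope $V$ and at most $s$ gates.

**Theorem 6.3.** *Let $s\ge2n$ and $k=\lceil\log_ms\rceil$. For every graph $G$,*

$$\sup_\theta\,(C_s-N)\le2\,\Gamma_k\log m.$$

*If $s\ge(4nm)^2$, then also $\sup_\theta(C_s-N)\ge\frac1{2000}\Gamma_k\log m$.*

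*Proof.* Sample from the network by starting at the root, following one random child of each sum gate and both children of each product gate. The visited gates form a *parse tree*. Process it from the leaves upward. The *residual set* of a gate is its scope minus the scopes of its marked proper descendants, and we mark the gate if this set has $\mathrm{fvs}\ge k$.

Only product gates can be marked. The residual sets of marked gates are disjoint, so there are at most $\Gamma_k/k$ marks. The set $Y$ of marked gates therefore takes at most $s^{\Gamma_k/k}$ values, and $H(Y)\le\Gamma_k\log m$.

Fix a possible value $y$, and cut the parse tree just below each marked gate. Each piece starts at a gate $h$ that is the root or a child of a member of $y$. The members of $y$ at which this piece ends are those whose scopes are maximal among the members with scope inside that of $h$. These gates are determined by $y$, and so is the set $B_h$ of variables at the leaves of the piece. The set $B_h$ is empty or is the residual set of an unmarked gate, so $\mathrm{fvs}(B_h)<k$.

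The residual set of a member of $y$ is the union of the sets $B_h$ of its two children, and so is also determined by $y$. Consequently, a parse tree has $Y=y$ exactly when each piece reaches its prescribed members of $y$ and produces no other mark. These are separate conditions on the pieces, and the probability of a parse tree and its leaf values is a product over pieces. The blocks $B_h$ are thus independent given $Y=y$. Since $\sum_h\mathrm{fvs}(B_h)\le\Gamma_k$, Lemma 3.2 gives the upper bound.

For the lower bound, put $j=\lfloor\frac12\log_ms\rfloor$, so that $j\ge1$ and $j\ge k/4$. Form $G'$ as before from sets with $\mathrm{fvs}(B)\le j$ that attain $\Gamma_j\ge\Gamma_k/4$. For a model on $G'$, each block is a mixture of at most $m^j$ forest distributions, one for each assignment to its feedback vertex set. Each of these has a network with at most $3m|B|$ gates. So $p_\theta$ has a network with at most $4nm^{j+1}\le s$ gates, and $C_s=\Phi$. Theorem 5.1 applied to $G'$ finishes the proof. □

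### 6.3 GROWTH WITH THE WIDTH

Erdős and Pósa (1965) proved that $\mathrm{fvs}(G)=O(\nu\log(\nu+1))$ for every graph. We need a version for every $k$.

**Theorem 6.4.** *There are absolute constants $c,C>0$ such that, for every graph with $f=\mathrm{fvs}(G)$ and every $1\le k\le f$,*

$$\frac{c\,f}{\log(2f/k)}\ \le\ \Gamma_k\ \le\ C\,\nu(G)\log(k+1).$$

*The upper bound also holds for $k>f$.*

*Proof.* For the upper bound, apply the Erdős–Pósa theorem to each $B_j$, using $\nu(G[B_j])\le\mathrm{fvs}(B_j)\le k$, and sum.

For the lower bound, take $K$ from Lemma 5.2 and delete edges until its cycle rank is $r=\lceil f/3\rceil$. If $k>r/12$, then $\Gamma_k\ge k\ge f/36$ suffices. Otherwise, we repeatedly remove vertex sets from $K$ while its rank is at least $r/2$. Each removed set will contribute to $\Gamma_k$ at least the resulting drop in rank divided by $O(\log(2f/k))$, which proves the claim.

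To find such a set, first prune vertices of degree at most one. If some component is a cycle, remove it. This contributes one and lowers the rank by one. Otherwise, suppress the vertices of degree two. We obtain a multigraph with $v$ vertices, all of degree three or four. Its rank lies between $v/2$ and $2v$, so $3k\le r/4\le v\le2r$.

Start with any set $B$ of $3k$ vertices of this multigraph, and let $e(B)$ count its internal edges. While $e(B)-|B|<k$, the number of edges leaving $B$ is at least $3|B|-2e(B)>k$. Put $t=\lfloor\log_2(v/k)\rfloor+2$. At least $k2^{t-1}>v$ non-backtracking walks of length $t$ begin with one of these edges. Either one of them returns to $B$, in which case we stop it at its first return, or two of them end at the same vertex.

In both cases, after contracting $B$ to a point, these one or two walks form a connected graph containing a cycle. Adding their at most $2t$ new vertices to $B$ therefore raises $e(B)-|B|$ by at least one. After at most $4k$ rounds we have

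$$e(B)-|B|\ge k,\qquad |B|\le3k+8kt=O\big(k\log(2f/k)\big).$$

Remove from $K$ the set $B$ together with the paths representing its internal edges. This subgraph has rank at least $k$ and degrees at most four, so its feedback vertex number is at least $k/3$. Its removal lowers the rank of $K$ by at most $3|B|$, because the inner vertices of the paths lie on no cycle once $B$ is gone. □

## 7 OTHER RELATED WORK

Bouchard-Côté and Jordan (2009) compare the computational cost of $v$-acyclic and $b$-acyclic mean field, and find experimentally that the latter is more accurate. Shih and Ermon (2020) report further gains from sum-product networks. Theorems 4.1 and 6.3 quantify the largest such gains over negative TRBP. Their upper bounds use only Lemma 3.1, so they also hold relative to the best $v$-acyclic mean field.

Jain, Koehler and Mossel (2018) and Jain, Koehler and Risteski (2019) bound the error of naïve mean field in terms of norms of the interactions. The former also prove a lower bound for a broad class of variational families, using disjoint copies of a fixed model. The latter use conditioning to remove correlations, an idea that also underlies Lemma 3.2. Cosson and Shah (2021) give a multiplicative guarantee for ordinary TRBP with nonnegative potentials in terms of a graph parameter. Our bounds are additive, do not depend on the size of the potentials, and are matched on each individual graph.

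Clamping a feedback vertex set goes back to cutset conditioning (Pearl, 1988). Weller and Domke (2016) analyze clamping for mean field, and note the loss of $\log2$ on a strongly coupled cycle that is behind the example in Theorem 4.1. Greedy deletion of subtrees is a standard way to prove packing and covering results in graphs of bounded treewidth. Decomposing a monotone circuit into a small sum of products is a standard tool for circuit lower bounds, applied to sum-product networks by Martens and Medabalimi (2014).

Our results do not cover all lower bounds on $\Phi$. In particular, we make no claim about mini-bucket bounds with negative weights (Liu and Ihler, 2011), circuits with signed coefficients, or the Bethe lower bound for attractive binary models (Ruozzi, 2012).

## 8 EXAMPLES

We evaluate $\Gamma_k$ on two families of graphs, which show that both sides of Theorem 6.4 are sharp. We then return to Ising models.

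### 8.1 GRAPHS OF LARGE GIRTH

A graph of girth at least $g$ has $\nu\le n/g$. By Theorems 6.2 and 6.4, every model on it satisfies

$$M_k-N=O\!\left(\frac{n\log m\,\log(k+1)}{g}\right).$$

A gain of $\epsilon n\log m$ thus requires width exponential in $\epsilon g$.

This order is attained for all $k\ge1$ and $g\ge\max\{3,\log(k+1)\}$. For $k<4$, use a cycle of length $g$. Otherwise, take a cubic graph with $v\le k$ vertices and girth $\Omega(\log k)$ (Erdős and Sachs, 1963). Replace each edge by a path of length $O(g/\log k)$ so that the girth is at least $g$. The result has $n=O(vg/\log k)$ and $\Gamma_k=\mathrm{fvs}\ge v/4$.

### 8.2 RANDOM REGULAR GRAPHS

**Theorem 8.1.** *Fix $d\ge3$, and let $G$ be a uniformly random $d$-regular graph on $n$ vertices. With probability tending to one, for all $m\ge2$ and $1\le k\le n$,*

$$\Gamma_k=\Theta\!\left(\frac n{\log(2n/k)}\right),\qquad \sup_\theta\,(M_k-N)=\Theta\!\left(\frac{n\log m}{\log(2n/k)}\right).$$

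*The constants depend only on $d$.*

*Proof.* By Theorem 6.2 it suffices to estimate $\Gamma_k$. Every $d$-regular graph has $\mathrm{fvs}\ge\rho/(d-1)\ge n/4$. The lower bound follows from Theorem 6.4 when $k\le\mathrm{fvs}$, and from $\Gamma_k=\mathrm{fvs}$ otherwise.

For the upper bound we use a standard first moment estimate in the configuration model, which is simple with probability bounded away from zero (Bollobás, 1980). A given set of $2a$ half-edges is matched internally with probability at most $(2a/dn)^a$. The expected number of vertex sets of size $s$ spanning at least $s+u$ edges is therefore at most

$$\binom ns2^{ds}(s/n)^{s+u}\le e^{A_0s}(s/n)^u,\qquad A_0=1+d\log2.\tag{8}$$

Take $u=0$ and sum over $s\le\log n/(2A_0)$. The total is $O(\sqrt n)$, so with high probability a family of disjoint cycles contains at most $n^{2/3}$ cycles this short. Hence $\nu=O(n/\log n)$.

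Next, for $s<n$, take $u=\lceil As/\log(n/s)\rceil$ with $A=2A_0+2$. Then (8) is at most $e^{-s}\sqrt{s/n}$, which sums to $o(1)$. With high probability, every set of size $s<n$ spans at most $s+As/\log(n/s)$ edges.

The upper bound is trivial for $k>n/2$, so suppose $k\le n/2$ and consider disjoint sets $B_j$. Those larger than $\sqrt{kn}$ contribute at most $\sqrt{kn}$ to $\Gamma_k$ in total. Split the others into connected components, of which at most $\nu$ contain a cycle. Such a component of size $s$ has cycle rank at most $1+2As/\log(n/k)$. Therefore

$$\Gamma_k\le\sqrt{kn}+\nu+\frac{2An}{\log(n/k)}=O\!\left(\frac n{\log(2n/k)}\right).$$

□

For fixed $m$, it follows that junction trees of width $o(n)$ and sum-product networks of size $e^{o(n)}$ improve negative TRBP by only $o(n)$ on these graphs. This holds even if the potentials are chosen after the graph is drawn.

### 8.3 ISING MODELS

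On the same random graph, take $\theta(x)=J\sum_{ij\in E}x_ix_j$ with $x_i\in\{-1,1\}$ and fixed $0<J\le1/(2d)$. Lemma 5.3 gives

$$M_0=n\log2,\qquad N\le M_0+n\kappa,\qquad \Phi\ge M_0+\tfrac d2n\kappa.$$

Every component of $G$ contains a cycle, so a maximal forest has at least $n-\nu$ edges. The Ising model on this forest has nonnegative correlations, and using it in (1) gives $M_1\ge M_0+(n-\nu)\kappa$. Since $\nu=o(n)$ with high probability, Theorem 4.1 yields $N=M_0+n\kappa-o(n)$.

Negative TRBP thus removes at most a fraction $2/d$ of the naïve mean field error. The best junction trees of width $1\le k=o(n)$ remove the same fraction up to $o(1)$, and sum-product networks of subexponential size do no better. For $d=4$, none of these methods reduces the error by more than a factor of $2+o(1)$.

Liu and Ihler observed a factor of about two on the square grid. The conclusion above does not transfer to the grid, which has linearly many disjoint cycles. There, Theorem 4.1 shows that $b$-acyclic trees already give a linear gain on some models.

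## 9 CONCLUSION

For pairwise models, the worst-case gain of tree-structured mean field over optimized negative TRBP is exactly the cycle packing number times $\log m$. For junction trees and sufficiently large sum-product networks, the packing number $\Gamma_k$ plays the same role up to absolute constants. Two questions remain: the sharp constant for $k\ge2$, and whether a similar graph parameter describes mini-bucket bounds with negative weights.
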